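\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}

\title{Topological Interference Management with Alternating Connectivity and Steady Gains: Independent Links Emulate Any Correlation at Constant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user interference network whose cross links alternate between present and absent, and whose transmitters know only the connectivity. Suppose that the unknown non-zero gains are steady and that latency is unconstrained. We show that independently alternating links can emulate every joint distribution of connectivity states with the same link probabilities, at the cost of a factor $8\e$ in rate for all $K$. This holds for wired networks over every finite field and for the degrees of freedom of wireless networks. If each cross link is absent independently with probability $\epsilon$, this determines the capacity region within a factor of $32$, and the normalized sum-capacity is $\Theta(1+K\sqrt{\epsilon})$. With equiprobable states, every user gets a quarter of its interference-free rate. Steady gains are essential. If the gains are redrawn in every channel use from a finite field with more than two elements, the sum-capacity with equiprobable states is $O(\log^3K)$, and it is $\Theta(\log K)$ if the field has at least $K$ elements.
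\end{abstract}

\section{Introduction}
Interference alignment lets the throughput of a network grow linearly with the number of users $K$ \cite{CJ}. Its main cost is accurate channel state information at the transmitters (CSIT). It is therefore important to know how little CSIT suffices for linear growth.

In \cite{Nazer}, linear growth is obtained by pairing complementary channel matrices, which the transmitters have to know. In \cite{JafarBlind}, it is obtained without knowledge of the gains, provided that the direct links change while the cross links stay fixed.

In \cite{JafarTIM}, the gains are constant and the transmitters know only which links are present. This problem is called topological interference management (TIM), and it is posed for both wired and wireless networks. Fixed topologies with fast fading gains are treated in \cite{NA,DJ}.

Alternating connectivity was introduced by Sun, Geng, and Jafar \cite{SGJ}. Here the cross links switch while the direct links are always present, which is the reverse of the situation in \cite{JafarBlind}. They found the two-user sum-capacity and showed that joint encoding across states is needed. Gherekhloo, Chaaban, and Sezgin solved a three-user network with 27 equiprobable states \cite{GCS1}. In \cite{GCS2}, which is our starting point, they solved a three-user network with seven states of arbitrary probabilities. These states are entangled: the gain appears only if all seven occur, and it requires state splitting and several resolving states. Related two-user models are solved in \cite{Vahid,LKA}.

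These gains rest on small collections of states which fit together exactly. In a large network whose links fail independently, almost every state is an unstructured random graph. We ask whether joint encoding is still valuable there, and how such a network compares with one whose states are correlated in the most favorable way. To our knowledge, neither question has been answered. The answer depends on how the non-zero gains behave.
\begin{itemize}
\item \emph{Steady gains}, as in \cite{JafarTIM}. Among all state distributions with given link probabilities, the independent one is optimal up to a universal constant (Theorem~\ref{th:emul}). If each cross link is absent independently with probability $\epsilon$, the sum-capacity is $\Theta(1+K\sqrt\epsilon)$ (Theorem~\ref{th:law}). For any fixed $\epsilon>0$, topological knowledge alone thus gives linear growth.
\item \emph{Fluctuating gains}, as allowed in \cite{SGJ,GCS1,GCS2}. Over a finite field with more than two elements, the sum-capacity with equiprobable states is only polylogarithmic in $K$ (Theorem~\ref{th:equi}).
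\end{itemize}
The upper bounds hold for arbitrary codes. The steady-gain schemes use blocks whose length is at least exponential in $K^2$.

\section{System Model}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Transmitter (Tx) $i$ encodes a message $W_i$ for receiver (Rx) $i$. The messages are uniform and independent. A \emph{link} is a pair $\ell=(j,i)\in[K]^2$. A \emph{state} is a matrix $S\in\{0,1\}^{K\times K}$ with unit diagonal. In channel use (slot) $t$, Rx\,$j$ observes
\begin{equation}
Y_j(t)=\sum_{i=1}^K h_{ji}(t)S_{ji}(t)X_i(t). \label{eq:model}
\end{equation}
In the wired network, all symbols lie in a field $\F$ with $q$ elements, and rates are measured in units of $\log q$. The gains $h_{ji}(t)$ are non-zero. Each Rx knows its own gains, and no Tx knows any. We distinguish two cases.
\begin{itemize}
\item The gains are \emph{steady} if $h_{ji}(t)=h_{ji}$ for all $t$. A code must be reliable for every choice of these constants.
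\item The gains are \emph{fluctuating} if they are independent and uniform on $\F\setminus\{0\}$ across links and slots. Upper bounds for this case also apply to codes which must be reliable for every sequence of gains.
\end{itemize}
For $q=2$ the two cases coincide.

The wireless network is considered with steady gains only. There $\F=\mathbb C$, unit-variance Gaussian noise is added to \eqref{eq:model}, each Tx has average power $P$, and $\kappa^{-1}\le|h_{ji}|\le\kappa$ for a fixed $\kappa\ge1$. In this case ``rate'' means degrees of freedom (DoF), the limit of the rate divided by $\log P$.

All nodes know the states. Given a distribution $\lambda$ on states, a code of length $n$ has $\lfloor n\lambda_S\rfloor$ slots in state $S$. There is no latency constraint. A code is just a queue of symbols for each state, so states drawn i.i.d.\ from $\lambda$ and revealed causally support the same rates. We write $\C(\lambda)$ for the capacity (or DoF) region and $C_\Sigma$ for its largest sum-rate. The region is closed, convex, and closed under lowering rates. Ignoring slots shows that, for $0<\alpha\le1$,
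\begin{equation}
\lambda\ge\alpha\lambda'\text{ pointwise}\ \Longrightarrow\ \C(\lambda)\supseteq\alpha\,\C(\lambda'). \label{eq:mono}
\end{equation}

Let $\epsilon_{ji}$ be the probability under $\lambda$ that link $(j,i)$ is absent. We denote by $\bar\lambda$ the distribution which has the same probabilities $\epsilon_{ji}$ and independent links. The states are \emph{equiprobable} if all $2^{K(K-1)}$ of them have the same probability.

\section{Joint Encoding by Emulation}
The simplest joint encoding repeats a symbol over states $S^{(1)},\dots,S^{(L)}$ which satisfy
\begin{equation}
\gamma_1S^{(1)}+\dots+\gamma_LS^{(L)}=I. \label{eq:rep}
\end{equation}
With steady gains, each Rx removes all interference by combining its outputs with the weights $\gamma_1,\dots,\gamma_L$. For instance, the full upper triangular state plus the full lower triangular state minus the fully connected state equals $I$. Together they carry a sum-rate of $K/3$, although each alone has sum-capacity $1$ (see \eqref{eq:outer} below). Two facts stand in the way when links are independent.
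\begin{itemize}
\item Suppose that the weights are fixed and that each $S^{(\nu)}$ in \eqref{eq:rep} has distribution $\bar\lambda$, with an arbitrary coupling between them. Over $\mathbb C$, averaging an off-diagonal entry gives $(1-\epsilon_{ji})\sum_\nu\gamma_\nu=0$, while the diagonal gives $\sum_\nu\gamma_\nu=1$. Hence, no such scheme exists for any $L$, unless there is no interference at all.
\item The absent links of a typical state are scattered over the network. They would be far more useful if they were gathered among one group of users, who could then transmit together.
\end{itemize}
We overcome the first obstacle by replacing scalar weights with matrices, one for each link. We overcome the second with a code which moves the absences of each link to prescribed slots. Both steps are described in the following language.

A \emph{block} of length $n$ is a family $(G_\ell)_{\ell\in[K]^2}$ of diagonal $n\times n$ matrices over $\F$. It represents the channel $Y_j=\sum_ih_{ji}G_{(j,i)}X_i$. The $t$th diagonal entry of $G_\ell$ is the \emph{weight} of link $\ell$ in slot $t$. The block is \emph{physical of type $\lambda$} if the weights in each slot form a state, and each state $S$ occurs exactly $n\lambda_S$ times. A block $(G_\ell)$ \emph{emulates} a block $(G'_\ell)$ if there are matrices $U,V$ with
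\begin{equation*}
UG_\ell V=G'_\ell\quad\text{for all }\ell\in[K]^2.
\end{equation*}
Emulation is transitive. It is preserved by concatenating blocks and by reordering slots.

\begin{lemma}\label{lem:emul}
Let the gains be steady. If a physical block of type $\mu$ and length $n$ emulates a physical block of type $\lambda$ and length $n'$, then $\C(\mu)\supseteq\frac{n'}{n}\C(\lambda)$.
\end{lemma}
\begin{proof}
A code for $\lambda$ of length $mn'$ occupies $m$ copies of the second block. For each copy, Tx\,$i$ sends $VX_i$ over the first block and Rx\,$j$ applies $U$. It obtains $\sum_ih_{ji}G'_{(j,i)}X_i$ for all values of the gains. In the wireless case, it adds independent noise so that the total noise is white with variance $\|U\|^2$. The power needed to run the code grows by a constant factor, which does not affect the DoF.
\end{proof}

\section{Main Results}
Theorems~\ref{th:emul} and~\ref{th:law} hold for wired networks over every finite field and for wireless networks.

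\begin{theorem}\label{th:emul}
Let the gains be steady. For every $K$ and every state distribution $\lambda$,
\begin{equation*}
\C(\bar\lambda)\supseteq\frac1{8\e}\,\C(\lambda).
\end{equation*}
\end{theorem}

Thus every gain from joint encoding over correlated states, linear or not, is also available with independent links, up to a factor which does not depend on $K$.

\begin{theorem}\label{th:law}
Let the gains be steady and the links independent.
\begin{enumerate}
\item[(a)] If $R\in[0,1]^K$ and $R_iR_j\le\epsilon_{ji}$ for all $i\ne j$, then $R/(8\e)$ is achievable.
\item[(b)] If $\epsilon_{ji}\ge1/2$ for all $i\neq j$, then all users can achieve rate $1/4$ simultaneously.
\item[(c)] Let $\epsilon_{ji}=\epsilon\in[0,1]$ for all $i\ne j$. Let $\mathcal R$ be the set of all $R\ge0$ with
\begin{equation*}
\sum_{i\in A}R_i\le1+\epsilon\binom{|A|}2\quad\text{for all }A\subseteq[K].
\end{equation*}
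Then $\frac1{32}\mathcal R\subseteq\C(\bar\lambda)\subseteq\mathcal R$, and
\begin{equation*}
\tfrac1{32}\big(1+K\sqrt{2\epsilon}\big)\le C_\Sigma\le1+K\sqrt{2\epsilon}.
\end{equation*}
\end{enumerate}
\end{theorem}

The linear growth in (c) is due to joint encoding. For fixed $0<\epsilon<1$, with probability tending to one, the users of a state can be split into $O(K/\log K)$ fully connected groups \cite{GM}. Each group has sum-capacity $1$, so coding over each state separately yields only $o(K)$.

\begin{theorem}\label{th:equi}
Consider the wired network with equiprobable states.
\begin{enumerate}
\item[(a)] With steady gains, $K/4\le C_\Sigma\le(\sqrt K+1)^2/2$.
\item[(b)] With fluctuating gains and $q\ge3$, there are absolute constants $c_1,c_2>0$ such that
\begin{equation*}
c_1\ln K\le C_\Sigma\le c_2(1+\log_qK)^2\ln K.
\end{equation*}
\end{enumerate}
\end{theorem}

We prove the lower bounds first and the upper bounds afterwards.

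\subsection*{Achievability:}
We begin with two reductions. First, we may assume $|\F|>2$. Indeed, for $q=2$ all gains are $1$, and two slots in the same state are equivalent to one slot in that state over the field with four elements.

Second, we may assume that all probabilities are rational. For any $0<\alpha<1$ there is a rational distribution $\lambda'$ with $\alpha\lambda\le\lambda'\le\lambda/\alpha$. Then $\bar\lambda\ge\alpha^{K^2}\bar{\lambda'}$. By \eqref{eq:mono} and closedness, Theorem~\ref{th:emul} for rational distributions implies it for all. Likewise, in Theorem~\ref{th:law}(b), each irrational $\epsilon_{ji}$ can be replaced by a nearby rational number in $(1/2,1)$.

For each link $\ell$, let $b_\ell\in\{0,1\}$ be a most likely value of $S_\ell$, and let $\theta_\ell\le1/2$ be the probability of the other value. Put $\sigma_\ell=1-2b_\ell$. Direct links have $b_\ell=1$ and $\theta_\ell=0$.

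\smallskip\noindent\emph{Step 1: Four idempotents.}
Up to a change of basis, an on/off pattern is the same as an idempotent matrix. The averaging obstacle of Section~III is a constraint on the trace of a combination of idempotents. The next lemma escapes it by giving up one coordinate. It is a finite version of the fact that every endomorphism of an infinite-dimensional vector space is a sum of four idempotents \cite{dSP2}. The use of companion matrices for such decompositions is standard, see \cite{dSP1}.

\begin{lemma}\label{lem:four}
Let $\gamma_1,\dots,\gamma_4\in\F\setminus\{0\}$, $c\in\F$, and $d\ge1$. Let $\bu_1,\dots,\bu_{2d}$ be the standard basis of $\F^{2d}$. There are idempotent matrices $P_1,\dots,P_4$ of rank $d$ with
\begin{equation*}
\sum_{\nu=1}^4\gamma_\nu P_\nu\bu_k=c\,\bu_k\quad\text{for all }k<2d.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\bu_{2d+1}=0$. Define $P'_\nu\bu_k=\bu_k+\gamma_\nu^{-1}\bu_{k+1}$ if $k$ and $\nu$ have the same parity, and $P'_\nu\bu_k=0$ otherwise. Each $P'_\nu$ is idempotent of rank $d$. Let $T$ be either of the matrices
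\begin{equation*}
\gamma_1P'_1+\gamma_2P'_2,\qquad cI-\gamma_3P'_3-\gamma_4P'_4.
\end{equation*}
It is lower bidiagonal with non-zero subdiagonal entries. Hence $\bu_1,T\bu_1,\dots,T^{2d-1}\bu_1$ is a basis, and $T$ maps each of these vectors except the last to the next one. Expressing each of the two pairs of idempotents in its own such basis gives $P_1,\dots,P_4$ with
\begin{equation*}
(\gamma_1P_1+\gamma_2P_2)\bu_k=\bu_{k+1}=(cI-\gamma_3P_3-\gamma_4P_4)\bu_k
\end{equation*}
for all $k<2d$.
\end{proof}

\smallskip\noindent\emph{Step 2: Prescribing the weights of all links at once.}
Independent links act on different factors of a tensor product. Lemma~\ref{lem:four} can therefore be applied to all of them while paying the factor four only once.

\begin{lemma}\label{lem:prog}
Let $D$ be a positive integer such that all $2\theta_\ell D$ are integers, and let $s\in\F$. For each link, let $g_\ell:[D]\to\F$ differ from $b_\ell s$ at no more than $2\theta_\ell D$ points. Let $\mathcal P$ be the block with one slot for each tuple $(a_\ell)_\ell\in[D]^{K^2}$, in which link $\ell$ has weight $g_\ell(a_\ell)$. Then, for every $d\ge1$, a physical block of type $\bar\lambda$ and length $4(2dD)^{K^2}$ emulates $(2d-1)^{K^2}$ copies of $\mathcal P$.
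\end{lemma}
\begin{proof}
Choose $\gamma_1\notin\{0,s\}$, $\gamma_2=s-\gamma_1$, $\gamma_3=1$, and $\gamma_4=-1$. These are non-zero and sum to $s$.

Fix a link $\ell$ and a set $J_\ell\subseteq[D]$ of size $2\theta_\ell D$ outside which $g_\ell=b_\ell s$. Let $H_\ell$ be the direct sum of $D$ copies of $\F^{2d}$, with basis $\bu_{a,k}$ for $a\in[D]$ and $k\in[2d]$. Define $P_{\ell,1},\dots,P_{\ell,4}$ on $H_\ell$ as follows. On a summand $a\in J_\ell$, use Lemma~\ref{lem:four} with $c=\sigma_\ell(g_\ell(a)-b_\ell s)$. On the other summands, use zero. Put $M_{\ell,\nu}=b_\ell I+\sigma_\ell P_{\ell,\nu}$. Then
\begin{equation}
\sum_{\nu}\gamma_\nu M_{\ell,\nu}\bu_{a,k}=g_\ell(a)\bu_{a,k}\quad(a\in[D],\ k<2d). \label{eq:local}
\end{equation}
The idempotent $P_{\ell,\nu}$ has rank $\theta_\ell\dim H_\ell$, and $M_{\ell,\nu}$ is either $P_{\ell,\nu}$ or $I-P_{\ell,\nu}$. In both cases $M_{\ell,\nu}$ is idempotent of rank $(1-\epsilon_\ell)\dim H_\ell$. Therefore
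\begin{equation*}
M_{\ell,\nu}=Q_{\ell,\nu}^{-1}\Delta_\ell Q_{\ell,\nu}
\end{equation*}
for invertible matrices $Q_{\ell,\nu}$ and a diagonal $0/1$ matrix $\Delta_\ell$ of that rank.

Let $H=\bigotimes_\ell H_\ell$. For a matrix $M$ on $H_\ell$, let $\widetilde M$ act as $M$ on factor $\ell$ and as the identity on the other factors. The family $(\widetilde\Delta_\ell)$ is a physical block of type $\bar\lambda$, since the weight of link $\ell$ depends only on the $\ell$th coordinate of the slot. With $Q_\nu=\bigotimes_\ell Q_{\ell,\nu}$, we have
\begin{equation*}
Q_\nu^{-1}\widetilde\Delta_\ell Q_\nu=\widetilde M_{\ell,\nu}\quad\text{for all }\ell,
\end{equation*}
because the changes of basis cancel in all other factors.

Let $H^0\subseteq H$ be spanned by the vectors $\bigotimes_\ell\bu_{a_\ell,k_\ell}$ with all $k_\ell<2d$. Take four copies of the physical block. A Tx with input $x\in H^0$ sends $Q_\nu x$ in copy $\nu$. An Rx multiplies the output of copy $\nu$ by $\gamma_\nu Q_\nu^{-1}$, adds the four results, and keeps the coordinates of $H^0$. Link $\ell$ now acts as $\sum_\nu\gamma_\nu\widetilde M_{\ell,\nu}$. By \eqref{eq:local}, it multiplies each basis vector of $H^0$ by $g_\ell(a_\ell)$. Each choice of $(k_\ell)_\ell$ thus gives one copy of $\mathcal P$.
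\end{proof}

This already proves Theorem~\ref{th:law}(b), and with it the lower bound in Theorem~\ref{th:equi}(a). Take $b_\ell=0$ on all cross links, $s=1$, and $g_\ell\equiv b_\ell$. Then $\mathcal P$ is free of interference. By Lemma~\ref{lem:emul}, each user achieves $\frac14(1-\frac1{2d})^{K^2}$, which tends to $1/4$ as $d\to\infty$.

\smallskip\noindent\emph{Step 3: Moving the absences.}
When $\theta_\ell$ is small, Lemma~\ref{lem:prog} lets us alter the weight of link $\ell$ only in a small and evenly spread set of slots. We need a code of constant rate in which each data packet can be reached from any one of many small disjoint sets of slots. Batch codes \cite{IKOS} and amortized locally decodable codes \cite{BZ} have a similar purpose. Here, in addition, the receiver must apply one fixed matrix whichever set is used.

Let $N\ge2$, $D=2N$, and $r=(D-2)^{N-1}$. Index slots by $t=(t_1,\dots,t_N)\in[D]^N$. For $k\in[N]$ and $a\in[D]$, define
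\begin{equation*}
\phi_{k,a}(t)=\begin{cases}(-1)^a&\text{if }t_k=a,\\0&\text{otherwise.}\end{cases}
\end{equation*}
Let $E_k$ be the $N\times N$ matrix with a one in position $(k,k)$ and zeros elsewhere.

\begin{lemma}\label{lem:packet}
There are matrices $U,V$ such that
\begin{equation*}
U\operatorname{diag}(\phi_{k,a})V=E_k\otimes I_r\quad\text{for all }k\in[N],\ a\in[D].
\end{equation*}
\end{lemma}
\begin{proof}
Let $v\in\F^D$ be the all-ones column, and let $f$ be the row with entries $(-1)^a$. Since $D$ is even, $fv=0$. Let the $D-2$ columns of $B$ complete $v$ to a basis of $\ker f$. As these $D-1$ vectors are independent, there is a matrix $A$ with $AB=I_{D-2}$ and $Av=0$. For $k\in[N]$, put
\begin{align*}
U_k&=A^{\otimes(k-1)}\otimes f\otimes A^{\otimes(N-k)},\\
V_k&=B^{\otimes(k-1)}\otimes v\otimes B^{\otimes(N-k)}.
\end{align*}
The matrix $\operatorname{diag}(\phi_{k,a})$ acts only on factor $k$, so we can compute $U_m\operatorname{diag}(\phi_{k,a})V_{m'}$ factor by factor. If $m\ne k$, factor $m$ is $fv=0$ or $fB=0$. If $m=k\ne m'$, factor $m'$ is $Av=0$. If $m=m'=k$, factor $k$ is $(-1)^{2a}=1$ and every other factor is $AB=I_{D-2}$. It remains to stack the $U_k$ vertically and the $V_k$ horizontally.
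\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:emul}]
Let $\mathcal T$ be a physical block of type $\lambda$ and length $N\ge2$. Let $O_\ell\subseteq[N]$ be the set of its slots in which $S_\ell\neq b_\ell$. Since $\lambda$ and $\bar\lambda$ have the same link probabilities, $|O_\ell|=\theta_\ell N$. The matrix of link $\ell$ in $\mathcal T$ is
\begin{equation*}
T_\ell=b_\ell I_N+\sigma_\ell\sum_{k\in O_\ell}E_k.
\end{equation*}
For $t\in[D]^N$ and $a\in[D]$, define
\begin{align*}
s(t)&=\sum_{k=1}^N\phi_{k,1}(t),\\
g_\ell(t,a)&=b_\ell s(t)+\sigma_\ell\sum_{k\in O_\ell}\phi_{k,a}(t).
\end{align*}
Let $\mathcal G$ be the block with slots $(t,(a_\ell)_\ell)$ in which link $\ell$ has weight $g_\ell(t,a_\ell)$. We split $\mathcal G$ in two ways.

Fix $t$. Then $g_\ell(t,a)\ne b_\ell s(t)$ is possible only if $a=t_k$ for some $k\in O_\ell$. There are at most $|O_\ell|$ such values of $a$, and $2\theta_\ell D=4|O_\ell|$. Hence Lemma~\ref{lem:prog} applies with $s=s(t)$. Concatenating over $t$, a physical block of type $\bar\lambda$ and length $4D^N(2dD)^{K^2}$ emulates $(2d-1)^{K^2}$ copies of $\mathcal G$.

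Now fix $(a_\ell)_\ell$ instead. Lemma~\ref{lem:packet} gives
\begin{equation*}
U\operatorname{diag}\big(g_\ell(\cdot,a_\ell)\big)V=T_\ell\otimes I_r\quad\text{for all }\ell.
\end{equation*}
Concatenating over $(a_\ell)_\ell$, the block $\mathcal G$ emulates $rD^{K^2}$ copies of $\mathcal T$.

Altogether, the number of emulated slots per physical slot is
\begin{equation*}
\frac{(2d-1)^{K^2}D^{K^2}rN}{4D^N(2dD)^{K^2}}
=\frac18\Big(1-\frac1{2d}\Big)^{K^2}\Big(1-\frac1N\Big)^{N-1}.
\end{equation*}
Since $(1-1/N)^{N-1}>1/\e$, this exceeds $1/(8\e)$ for large $d$. The theorem follows from Lemma~\ref{lem:emul}.
\end{proof}

\smallskip\noindent\emph{Step 4: Choosing the states to emulate.}
To prove Theorem~\ref{th:law}(a), declare each user $i$ active independently with probability $R_i$. Remove every cross link between two active users. Remove every other cross link $(j,i)$ with probability $(\epsilon_{ji}-R_iR_j)/(1-R_iR_j)$. (If $R_iR_j=1$, this case does not occur.) The resulting distribution $\lambda$ has link probabilities $\epsilon_{ji}$. Split the slots of each state according to the conditional law of the active set, and let only the active users transmit. They see no interference, so $R\in\C(\lambda)$. Now apply Theorem~\ref{th:emul}.

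Consider Theorem~\ref{th:law}(c). For $\epsilon=0$, time division achieves $\mathcal R$. Let $\epsilon>0$, $\rho=\sqrt{2\epsilon}$, and $k_0=\lceil2/\rho\rceil$. For $k\le k_0$ we have $\epsilon\binom k2\le k\rho/2$. Moreover, $1\le k_0\rho/2$. Hence, for $R\in\mathcal R$, any $k_0$ rates sum to at most $k_0\rho$. The set $A=\{i:R_i>\rho\}$ therefore has fewer than $k_0$ elements, and its constraint gives $\sum_{i\in A}(R_i-\rho)\le1$. Thus
\begin{equation}
R\le R'+\rho\mathbf 1\quad\text{for some }R'\ge0\text{ with }\sum_iR'_i=1. \label{eq:split}
\end{equation}
Every such $R'$ is achieved by time division, and $\rho\mathbf 1/(8\sqrt2\,\e)$ is achievable by part~(a). Since $1+8\sqrt2\,\e<32$, time sharing achieves $(R'+\rho\mathbf 1)/32$. This gives both lower bounds in~(c).

Finally, for the lower bound in Theorem~\ref{th:equi}(b), serve a largest set of mutually non-interfering users in each state. This is a largest independent set in a random graph with edge probability $3/4$. Its size is at least one, and it is $(1+o(1))\log_2K$ with probability tending to one \cite{GM}.

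\subsection*{Upper bound for steady gains:}
A code must in particular be reliable when all gains equal $1$, which we now assume. We claim that, for every $\lambda$, every $A\subseteq[K]$, and every numbering of the users,
\begin{equation}
\sum_{i\in A}R_i\le1+\sum_{i,j\in A:\,j<i}\epsilon_{ji}. \label{eq:outer}
\end{equation}
Consider a decoder which knows all messages outside $A$. It observes $\sum_{i\in A}X_i(t)$ in every slot. For each pair $j<i$ in $A$, it also observes $X_i(t)$ in the slots where link $(j,i)$ is absent.

Suppose that it has decoded $W_i$ for all $i\in A$ with $i<j$. Then it knows every term of the sum which does not reach Rx\,$j$. It can therefore form $Y_j$ and decode $W_j$. By induction and the union bound, it decodes all messages in $A$. The number of its observations is at most $n$ times the right hand side of \eqref{eq:outer}, and Fano's inequality proves the claim.

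In the wireless case, give each observation independent Gaussian noise of variance $1/K$. Each $Y_j(t)$ is formed from at most $K$ observations of slot $t$, so the decoder can add noise to reach unit variance. On average, each observation carries at most $\log P+O(1)$ bits. This gives \eqref{eq:outer} for the DoF.

Inequality \eqref{eq:outer} shows that $\C(\bar\lambda)\subseteq\mathcal R$. Then \eqref{eq:split} gives $C_\Sigma\le1+K\sqrt{2\epsilon}$, the case $\epsilon=0$ being immediate. This completes the proof of Theorem~\ref{th:law}.\hfill$\square$

\smallskip
We turn to Theorem~\ref{th:equi}(a), with entropies in units of $\log q$. Let $J_j=Y_j-X_j$ be the interference sequence at Rx\,$j$. By Fano's inequality,
\begin{equation}
nR_j\le n-H(J_j)+o(n),\quad nR_j\le H(X_j)+o(n). \label{eq:fano}
\end{equation}
Order the users. For $i\ne j$, let $T_{ji}$ be the set of slots in which $i$ is the first interferer heard by Rx\,$j$. Given the inputs of the interferers after $i$, the sequence $J_j$ determines $X_i(T_{ji})$. The chain rule and independence give
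\begin{equation*}
H(J_j)\ge\sum_{i\ne j}H(X_i(T_{ji})).
\end{equation*}

Let $\delta_j(t)$ be the number of interferers heard by Rx\,$j$ in slot $t$. For a uniformly random order, $t\in T_{ji}$ with probability $S_{ji}(t)/\delta_j(t)$, where $0/0=0$. Put $c_i(t)=\sum_{j\ne i}S_{ji}(t)/\delta_j(t)$. We use fractional subadditivity \cite{MT}: if $\alpha_T\ge0$ and $\sum_{T\ni t}\alpha_T\ge1$ for all $t$, then $H(X)\le\sum_T\alpha_TH(X(T))$. Averaging over the order and adding each singleton $\{t\}$ with weight $(1-c_i(t))^+$, we obtain
\begin{equation}
\sum_iH(X_i)\le\sum_jH(J_j)+\sum_{i,t}(1-c_i(t))^+. \label{eq:cover}
\end{equation}

For a uniformly random state, the terms of $c_i$ are independent, and each $\delta_j$ has the law of $\delta\sim\mathrm{Bin}(K-1,1/2)$. By symmetry, $\E c_i=\Pr(\delta>0)=1-2^{1-K}$ and
\begin{equation*}
\operatorname{Var}c_i\le\E\frac{1_{\{\delta>0\}}}{\delta}\le\E\frac2{\delta+1}\le\frac4K.
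\end{equation*}
The last sum in \eqref{eq:cover} is thus at most $nK(2^{1-K}+2/\sqrt K)\le n(1+2\sqrt K)$. Adding all inequalities in \eqref{eq:fano} gives $2C_\Sigma\le K+1+2\sqrt K$, which proves Theorem~\ref{th:equi}(a).\hfill$\square$

\subsection*{Upper bound for fluctuating gains:}
A genie will reveal a small amount of information about the messages. After that, in each slot, all but $O(\log K)$ receivers see either a known signal or interference which is almost uniform. The genie is a weighted form of the density-restoring partition of \cite{GPW}. The collision count which follows it is in the spirit of the aligned image sets argument \cite{DJ}.

Entropies are now in nats. Put
\begin{align*}
m&=\lceil64\ln K\rceil,&\tau&=1/(q-1),\\
\beta&=1+\log_{q-1}K,&\Lambda&=1+4\beta\ln(qK).
\end{align*}

\smallskip\noindent\emph{Step 1: Good states.}
Call a state \emph{good} if, for every set $A$ of at least $m$ transmitters, fewer than $m$ receivers $j$ hear fewer than $|A|/4$ members of $A\setminus\{j\}$. Let $|A|=a\ge m$. By Hoeffding's inequality, a given Rx hears that few members with probability at most
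\begin{equation*}
\exp\Big(-\frac{(a-2)^2}{8(a-1)}\Big)\le\e^{-a/16}.
\end{equation*}
These events are independent across receivers. Hence, a state is bad with probability at most
\begin{equation*}
\sum_{a=m}^KK^{a+m}\e^{-am/16}\le\sum_{a=m}^KK^{-2a}\le\frac1K.
\end{equation*}
A code of length $n$ has at most $n/K$ bad slots.

\smallskip\noindent\emph{Step 2: The genie.}
The genie keeps a set $\Omega_i$ of \emph{open} slots for each Tx\,$i$. Initially all slots are open. With respect to the current sets, let
\begin{equation*}
k(t)=|\{i:t\in\Omega_i\}|,\qquad w(B)=\sum_{t\in B}\frac1{k(t)}.
\end{equation*}
The genie applies the following rules as long as possible, breaking ties in a fixed way. Probabilities are conditioned on its earlier announcements.
\begin{enumerate}
\item[(i)] Suppose that a slot $t$ with $k(t)>0$ is bad or has $k(t)<m$. Announce $X_i(t)$ for all $i$ with $t\in\Omega_i$, and remove $t$ from all $\Omega_i$.
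\item[(ii)] Otherwise, suppose that some $i$, $B\subseteq\Omega_i$, and $x\in\F^B$ satisfy $\Lambda w(B)\ge1$ and
\begin{equation*}
\pi:=\Pr(X_i(B)=x)\ge\e^{-\Lambda w(B)}.
\end{equation*}
Announce whether $X_i(B)=x$. If so, remove $B$ from $\Omega_i$.
\end{enumerate}
Each step shrinks some $\Omega_i$ or excludes some message, so the procedure ends. Let $Z$ be the list of all announcements.

Rule (i) is applied at most once per slot, and it contributes at most $n(m+1)\ln q$ to $H(Z)$. An answer under rule (ii) has conditional entropy at most
\begin{equation*}
\pi\ln(1/\pi)+\pi\le\pi\cdot2\Lambda w(B).
\end{equation*}
This is the expected value of a charge of $2\Lambda w(B)$ which is paid only when the answer is yes. Such an answer lowers $k(t)$ by one for each $t\in B$. The total charge is therefore always at most $2\Lambda n\sum_{k=1}^K1/k$. By the chain rule,
\begin{equation}
H(Z)\le n(m+1)\ln q+2\Lambda n(1+\ln K). \label{eq:genie}
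\end{equation}

Now fix $Z=z$ and use the final sets $\Omega_i$. Each announcement is a condition on individual messages, so the messages are still independent. Every symbol $X_i(t)$ with $t\notin\Omega_i$ is determined. Every slot with $k(t)>0$ is good and has $k(t)\ge m$. Since rule (ii) no longer applies,
\begin{equation}
\max_x\Pr(X_i(B)=x)\le\e^{1-\Lambda w(B)}\quad\text{for all }B\subseteq\Omega_i. \label{eq:dense}
\end{equation}

\smallskip\noindent\emph{Step 3: The remaining interference is almost uniform.}
Let $X'$ be an independent copy of the inputs given $Z=z$. For $B\subseteq\Omega_i$, let $d_i(B)$ be the Hamming distance between $X_i(B)$ and $X'_i(B)$. Jensen's inequality and \eqref{eq:dense} give
\begin{align}
\E\tau^{d_i(B)}&\le\big(\E\tau^{\beta d_i(B)}\big)^{1/\beta}\notag\\
&\le\Big(\e^{1-\Lambda w(B)}\big(1+(q-1)\tau^\beta\big)^{|B|}\Big)^{1/\beta}\notag\\
&\le\e\,(qK)^{-4w(B)}. \label{eq:dist}
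\end{align}
The last step uses $(q-1)\tau^\beta=1/K$ and $|B|/K\le w(B)$.

Let $T_j$ be the set of slots with $k(t)>0$ in which Rx\,$j$ hears at least $k(t)/4$ transmitters $i\ne j$ with $t\in\Omega_i$. Let $n_j$ be the number of the other slots with $k(t)>0$. All these slots are good, so
\begin{equation}
\sum_jn_j\le mn. \label{eq:few}
\end{equation}

Let $J_j$ now denote the interference at Rx\,$j$ on $T_j$. Let $p_j$ be the probability that $X$ and $X'$ produce the same $J_j$ under the same random gains. Averaging the additive characters of $\F$ shows that a sum of $d\geq0$ independent uniform non-zero symbols vanishes with probability
\begin{equation*}
q^{-1}\big(1+(q-1)(-\tau)^d\big)\le q^{-1}(1+q\tau^d).
\end{equation*}
We apply this in each slot of $T_j$, where $d$ is the number of heard interferers whose two symbols differ. For $B\subseteq T_j$ and $i\neq j$, put $B_i=\{t\in B\cap\Omega_i:S_{ji}(t)=1\}$. By the definition of $T_j$, we have $\sum_{i\ne j}w(B_i)\ge|B|/4$. Expanding the product over slots and using independence and \eqref{eq:dist}, we get
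\begin{align*}
q^{|T_j|}p_j&\le\sum_{B\subseteq T_j}q^{|B|}\prod_{i\ne j}\E\tau^{d_i(B_i)}\\
&\le\e^K\sum_{B\subseteq T_j}K^{-|B|}\le\e^{K+n/K}.
\end{align*}
Let $h$ denote all gains. Entropy is at least the negative logarithm of the collision probability. Together with Jensen's inequality, this yields
\begin{equation}
H(J_j\mid h,Z=z)\ge|T_j|\ln q-K-n/K. \label{eq:unif}
\end{equation}

\smallskip\noindent\emph{Step 4: The sum-rate.}
Given $h$ and $z$, the output $Y_j$ is determined outside $|T_j|+n_j$ slots. Moreover, $(Y_j,W_j)$ determines $J_j$, which is independent of $W_j$. Thus \eqref{eq:unif} implies
\begin{equation*}
I(W_j;Y_j\mid h,Z=z)\le n_j\ln q+K+n/K.
\end{equation*}
The gains are independent of the messages and of $Z$. By Fano's inequality,
\begin{align*}
n\sum_jR_j\ln q&\le H(Z)+\sum_jH(W_j\mid Z)\\
&\le H(Z)+\sum_jI(W_j;Y_j\mid h,Z)+o(n).
\end{align*}
We insert \eqref{eq:genie} and \eqref{eq:few} and let $n\to\infty$, which gives
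\begin{equation*}
C_\Sigma\le2m+1+\frac{1+2\Lambda(1+\ln K)}{\ln q}.
\end{equation*}
For $q\ge3$ we have $\beta\le2(1+\log_qK)$, and hence $\Lambda/\ln q\le9(1+\log_qK)^2$. This completes the proof of Theorem~\ref{th:equi}.\hfill$\square$

\section{Conclusion}
With steady gains and no latency constraint, the benefit of joint encoding does not depend on a fortunate combination of states. Independent links reproduce every state distribution with the same link probabilities, at a loss of at most $8\e$. For a common absence probability $\epsilon$, this gives the capacity region within a factor of $32$ and a sum-capacity of order $1+K\sqrt\epsilon$. With fluctuating gains over a non-binary finite field and equiprobable states, the growth drops from linear to polylogarithmic.

We have not determined the best constants, nor the exact order in Theorem~\ref{th:equi}(b) for small fields. It also remains open how long the gains must stay steady for linear growth to appear.

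\end{document}
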